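# The Price of Bayes Minimality under a Finite Bottleneck

Claude

*Autonomous unpublished manuscript*

## Abstract

A Bayes-minimal representation keeps the optimal action and discards everything else. This work asks for which losses the discarded information remains useless when the predictor may take only $k$ values. Without differentiability or dimension assumptions, the answer is a classification. If minimality is free for every distribution at a single $k\ge2$, then it is free at every $k$, and the loss is of weighted Bregman type or belongs to one exceptional scalar family. For a fixed distribution with locally quadratic regret, the multiplicative price of minimality converges as $k\to\infty$. The limit equals one exactly when the Bayes action determines the Hessian of the conditional risk up to scale, and a determinant formula gives it within a factor of two. The proof shows that optimal vector quantizers never look locally like Cartesian products. For smooth losses this yields a dichotomy by dimension. With scalar actions the limiting price is always one. With two or more action coordinates, it is one for all distributions only if minimality was free at every $k$ to begin with.

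## 1 Introduction

A representation is often fixed before the capacity of the system that uses it is known. Sevetlidis (2026) identifies the least information needed for optimal prediction under a given loss: the Bayes quotient, generated by the Bayes action. A system that can emit only $k$ different predictions usually cannot implement that action. It must choose among inferior actions, and the quotient may have erased the information needed to choose well.

Three-class prediction under zero-one loss shows the difficulty. Take four inputs of probabilities $0.1,0.1,0.4,0.4$, with conditional laws
$$(0.5,0.4,0.1),\quad(0.5,0.1,0.4),\quad(0,1,0),\quad(0,0,1).$$
The best two-valued predictor uses classes 2 and 3. Given the input, its excess risk is $0.02$. Given the Bayes class, it must treat the first two inputs alike, and its excess risk is $0.05$. Under squared loss no such gap ever occurs. The question is what separates these behaviors, and whether a large bottleneck removes the difference.

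There are three contributions. First, the losses for which minimality never costs anything are classified, assuming only continuous risks with well-posed minimizers. Second, for a fixed distribution, the limiting price is determined, together with a necessary and sufficient condition for it to equal one. Third, for smooth losses in dimension at least two, asymptotic and exact freedom from cost are shown to be the same property.

Section 2 reviews earlier work. Section 3 states the results, and Section 4 evaluates them on a distribution with a known quotient. Sections 5 and 6 give limitations and conclusions. Appendix A contains the longer proofs.

## 2 Related work

The classical positive result is that quantizing the conditional mean is optimal under squared loss (Wolf and Ziv, 1970). Ephraim and Gray (1988) treat weighted quadratic and Itakura–Saito distortions, and the Bregman decomposition gives the same conclusion for all Bregman divergences (Banerjee et al., 2005). Theorem 3.1 is a converse to these results. Characterizations in elicitation theory start from a prescribed mean or ratio of expectations and derive the loss (Savage, 1971; Gneiting, 2011; Abernethy and Frongillo, 2012). Here the elicited property is arbitrary, and its form is part of the conclusion.

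The closest work is Armstrong (2026a), who compares the same two encoders for one loss, quadratic scheduling on a simplex. He proves equality for two slots, gives a four-input counterexample for three slots, and proves asymptotic equality for large codebooks. The opening example and Lemma A.2 follow the pattern of his counterexample. His two-slot problem belongs to the exceptional family in Theorem 3.1. His loss has constant Hessian, and Theorem 3.4 shows that asymptotic equality fails in general. For finite problems, Armstrong (2026b) shows that keeping the whole regret function preserves the rate–regret curve, without claiming necessity. Plummer (2026) observes that regret factors through the Bayes action for squared loss but not for quantile loss. None of these works classifies losses.

The high-resolution analysis uses the method of Zador (1982) and Bucklew and Wise (1982), as presented by Graf and Luschgy (2000). Distortions depending on position are treated by Li, Chaddha and Gray (1999) and Boutoille and Pagès (2026), and task Hessians by Zou et al. (2023). Martinian, Wornell and Zamir (2008) and Harbuzova, Ordentlich and Polyanskiy (2026) study distortion weights known only to the encoder, for long blocks or growing dimension. The determinant ratio below is a matrix counterpart of the rate gap in the former. The new point is a strict gain in every fixed dimension from any variation in Hessian shape, however small, even though optimal quantizers are unknown.

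Four proof ideas have identifiable sources. Lemma A.3 reduces to the equality problem for Lagrangian means (Berrone and Moro, 1998). Uniform separation of optimal codebooks is due to Gruber (2004). Shifting the layers of a product codebook adapts an idea used for lattices by Agrell and Allen (2023). The last calculation in Appendix A.6 is a form of the classical Codazzi argument for reducing codimension. The versions needed here are proved below.

## 3 Theory

### 3.1 Bottleneck regret

All spaces are standard Borel. The action space $\mathsf A$ is a metric space with at least two points, and $\ell:\mathsf A\times\mathcal Y\to[0,\infty]$ is measurable. For a law $\mu$ on $\mathcal Y$ with unique Bayes action $T(\mu)$, write
$$L_\mu(a)=\int\ell(a,y)\,\mu(dy),\qquad r_\mu(a)=L_\mu(a)-L_\mu(T(\mu)).$$
For $(X,Y)\sim P$ with conditional laws $\mu_x$, put $r_x=r_{\mu_x}$. The Bayes quotient is represented by $Q=T(\mu_X)$, assumed measurable. A representation $H=h(X)$ is Bayes-sufficient when $Q$ is $\sigma(H)$-measurable.

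**Definition 1 (Bottleneck regret).** Let $\mathcal E_k(H)$ be the infimum of $\mathbb E\,r_X(c(H))$ over measurable heads $c$ with at most $k$ values. Equivalently,
$$\mathcal E_k(H)=\inf_{C\subseteq\mathsf A,\ |C|\le k}\ \mathbb E\min_{c\in C}\mathbb E[r_X(c)\mid H].\tag{1}$$

Every Bayes-sufficient $H$ satisfies $\mathcal E_k(X)\le\mathcal E_k(H)\le\mathcal E_k(Q)$. Each representation gets its own optimal codebook, designed with knowledge of $P$. A gap is therefore caused only by discarded information.

### 3.2 Losses for which minimality is free

**Definition 2 (Regularity).** The loss is *regular* on a convex class of laws $\mathcal P_0$ if:

1. every $L_\mu$, $\mu\in\mathcal P_0$, is finite and continuous;
2. every minimizing sequence of $L_\mu$ converges to its unique minimizer $T(\mu)$;
3. $T$ maps $\mathcal P_0$ onto $\mathsf A$.

A distribution $P$ is *admissible* if all its conditional laws lie in $\mathcal P_0$.

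For compact $\mathsf A$, the second condition is just uniqueness of the Bayes action.

Let $V$ be the span of the functions $L_\mu$ modulo constants, and call $\dim V$ the *rank* of the loss. The positive multiples of the $L_\mu$ form a convex cone $K\subset V\setminus\{0\}$. Write $T(u)$ for the minimizer of $u\in K$. The *fibers* $K_a=\{u:T(u)=a\}$ are convex cones. In rank two they are sectors of a planar sector, so they are linearly ordered.

**Definition 3 (Two types of loss).** A regular loss is of *Bregman type* if every fiber is a single ray, that is, if $T(\mu)=T(\mu')$ implies $r_{\mu'}=\lambda r_\mu$ for some $\lambda>0$. It is of *clipped scalar type* if it has rank two and every fiber, except possibly a first and a last, is a single ray.

Squared loss with real outcomes and actions restricted to $[0,1]$ is of clipped scalar type.

**Theorem 3.1 (Classification).** *For a regular loss, the following are equivalent.*

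1. *For some $k\ge2$, $\mathcal E_k(Q)=\mathcal E_k(X)$ for every admissible $P$ with at most $k+2$ inputs.*
2. *$\mathcal E_k(Q)=\mathcal E_k(X)$ for every $k$ and every admissible $P$.*
3. *Laws in $\mathcal P_0$ with the same Bayes action rank all actions identically, including ties.*
4. *The loss is of Bregman type or of clipped scalar type.*

The proof occupies Appendices A.1–A.3. Its main step turns agreement of rankings into linear relations among risks.

**Corollary 3.2 (Rank obstruction).** *If $\mathsf A\subseteq\mathbb R^d$ and a regular loss has rank greater than $d+1$, then for every $k\ge2$ some admissible $P$ with at most $k+2$ inputs has $\mathcal E_k(Q)>\mathcal E_k(X)$.*

*Proof.* The rank exceeds two, so the loss is not of clipped scalar type. Take $d+2$ linearly independent elements of $K$. For a loss of Bregman type, $T$ would be injective on their convex hull, and it is continuous there by Lemma A.1. By invariance of domain, a $(d+1)$-simplex does not embed in $\mathbb R^d$. ∎

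### 3.3 Connection with Bregman divergences

A Savage-type representation explains the name in Definition 3.

**Proposition 3.3 (Normal form).** *Let $\mathcal Y$ be finite, let $\mathcal P_0$ be the probability simplex or its interior, and let the loss be of Bregman type with rank $n+1$. There are functions $w:\mathcal Y\to\mathbb R$ and $s:\mathcal Y\to\mathbb R^n$, with $\mathbb E_\mu w>0$ on $\mathcal P_0$, and a bijection $z$ from $\mathsf A$ onto a convex set, such that*
$$z(T(\mu))=\frac{\mathbb E_\mu s}{\mathbb E_\mu w},\qquad r_\mu(a)=\mathbb E_\mu[w]\;D_\varphi\big(z(T(\mu)),z(a)\big).$$
*Here $D_\varphi$ is the Bregman divergence of a strictly convex $\varphi$, for a suitable choice of subgradients.*

*Proof.* The set $\{L_\mu\}\subset V$ is convex, avoids $0$, and is compact or relatively open. Hence some linear functional is positive on it. Taking this functional as the first coordinate on $V$ gives
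$$\ell(a,y)=b(y)-w(y)\psi_0(a)-s(y)\cdot\psi(a).$$
On the convex set of ratios $\zeta=\mathbb E_\mu s/\mathbb E_\mu w$, put $\varphi(\zeta)=\max_a[\psi_0(a)+\zeta\cdot\psi(a)]$. Since fibers are rays, each $a$ is the maximizer at exactly one point $z(a)$. Thus $\psi(a)$ is a subgradient whose supporting plane touches only at $z(a)$, and $\varphi$ is strictly convex. Substitution gives the formula for $r_\mu$. ∎

### 3.4 The price at high resolution

Now fix a distribution, and let $\mathsf A\subseteq\mathbb R^d$ be open. Write $|v|_M^2=v^\top Mv$ and $\theta=d/(d+2)$.

**Definition 4 (Locally quadratic problem).** The pair $(P,\ell)$ is *locally quadratic* if:

1. $Q$ has a density $p$ and takes values in a compact subset of $\mathsf A$;
2. $r_x(Q(x)+v)=(1+o(1))|v|^2_{\Sigma(x)}$ as $v\to0$, uniformly in $x$, where $\Sigma(x)$ is measurable and symmetric with eigenvalues in a fixed compact subset of $(0,\infty)$;
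3. $\inf\{r_x(a):|a-Q(x)|\ge\delta\}>0$ for every $\delta>0$, the infimum being over $x$ and $a$.

For smooth risks, $\Sigma$ is half the Hessian at the Bayes action. Call $\Sigma/\operatorname{tr}\Sigma$ its *shape*. For a finite, compactly supported measure $\nu$ on positive definite matrices, define
$$\gamma(\nu)=\inf_{n\ge1}\ \inf_{|C|\le n}\ n^{2/d}\int_{[0,1]^d}\int\min_{c\in C}|u-c|_M^2\,\nu(dM)\,du .$$

**Theorem 3.4 (Limiting price of minimality).** *Let $(P,\ell)$ be locally quadratic. For a Bayes-sufficient $H$, let $\nu_q^H$ be the law of $\mathbb E[\Sigma\mid H]$ given $Q=q$. Then*
$$\lim_{k\to\infty}k^{2/d}\mathcal E_k(H)=\Big(\int\big[p(q)\gamma(\nu_q^H)\big]^\theta dq\Big)^{1/\theta}\in(0,\infty).\tag{2}$$
*The price $\Pi=\lim_k\mathcal E_k(Q)/\mathcal E_k(X)$ has the following properties.*

1. *$\Pi=1$ if and only if the shape is almost surely a function of $Q$. In particular, $\Pi=1$ when $d=1$.*
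2. *$\Delta/\Gamma(2+2/d)\le\Pi\le\Delta$, where $\Gamma$ is Euler's function and*
$$\Delta=\left(\frac{\int\big[p(q)\,(\det\mathbb E[\Sigma\mid Q=q])^{1/d}\big]^\theta dq}{\int\big[p(q)\,\mathbb E[(\det\Sigma)^{1/d}\mid Q=q]\big]^\theta dq}\right)^{1/\theta}.$$
3. *The refinement $H=(Q,\Sigma/\operatorname{tr}\Sigma)$ satisfies $\mathcal E_k(H)/\mathcal E_k(X)\to1$.*

The proof is in Appendices A.4–A.5. The factor $\Gamma(2+2/d)$ is at most $2$ for $d\ge2$ and tends to $1$ as $d\to\infty$. The first assertion does not follow from the second, since $\Delta$ can be arbitrarily close to one.

Call a regular loss on an open set $\mathsf A\subseteq\mathbb R^d$ *smooth* if every $L_\mu$ is $C^3$ with positive definite Hessian at $T(\mu)$, and if at each $a$ the gradients $\nabla L_\mu(a)$ positively span $\mathbb R^d$. The last condition is automatic for convex risks: a law with Bayes action $a+\varepsilon\xi$, $\varepsilon>0$, has $\xi\cdot\nabla L_\mu(a)<0$.

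**Theorem 3.5 (Asymptotic rigidity).** *For a smooth loss with $d\ge2$, the following are equivalent.*

1. *$\Pi=1$ for every admissible, locally quadratic problem.*
2. *The loss has rank $d+1$.*
3. *The loss is of Bregman type.*
4. *$\mathcal E_k(Q)=\mathcal E_k(X)$ for every $k$ and every admissible $P$.*

The proof is in Appendix A.6.

### 3.5 Standard supervised losses

Take $\mathcal P_0$ to be the open simplex for finite labels, and the finite mixtures of nondegenerate Gaussians for Euclidean outcomes.

| Loss | Type | Minimality free at a given $k\ge2$ | Limiting price |
|---|---|---|---|
| Squared, Brier, log | Bregman | always | $1$ |
| Squared, actions in $[0,1]$ | clipped scalar | always | $1$ |
| Scalar quantile, Huber, asymmetric expectile | infinite rank | not always | $1$ |
| $\lVert a-y\rVert_1$, $d\ge2$ | infinite rank | not always | can exceed $1$ |

The last two rows have infinite rank because a second or third derivative of the risk is a multiple of a marginal density, or of a difference of two of its translates.

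## 4 A known-quotient calculation

Let $X=(U,B)$, with $U$ uniform on $[0,1]^2$ and $B$ an independent fair bit. Let $Y=U+N$. Given $X$, the noise $N$ has independent centered Gaussian coordinates, with standard deviations $(\sigma,\sigma^{-1})$ if $B=0$ and $(\sigma^{-1},\sigma)$ if $B=1$.

Squared loss and $\ell_1$ loss have the same Bayes quotient, $Q=U$. Under squared loss, discarding $B$ is free at every $k$. Under $\ell_1$ loss, $\sqrt{2\pi}\,\Sigma$ equals $\operatorname{diag}(\sigma^{-1},\sigma)$ or $\operatorname{diag}(\sigma,\sigma^{-1})$. Theorem 3.4 gives
$$\frac{\sigma+\sigma^{-1}}4\le\Pi\le\frac{\sigma+\sigma^{-1}}2,\qquad\Pi>1\ \text{ whenever }\sigma\ne1.$$
Both regrets are of order $1/k$, so $\Pi$ is also the factor by which the minimal representation must enlarge its codebook to match the full input. Discarding one bit that is independent of the Bayes action can make this factor arbitrarily large.

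## 5 Discussion and limitations

Information outside the Bayes quotient can be useful for the original task and the original loss as soon as the head has limited capacity. Section 4 shows that the distribution and the quotient together do not determine this value. At high resolution, all of it is captured by the Hessian shape, which takes at most $d(d+1)/2-1$ further real coordinates.

The results have three limitations. First, they concern population risks and a bound on the number of outputs; estimation error and mutual-information constraints are not treated. Second, regularity excludes finite action sets, where mixing laws produces ties, so the opening example lies outside Theorem 3.1. Third, Theorem 3.4 requires interior Bayes actions with a density, and its constant $\gamma$ is variational. Even $\gamma(\delta_I)$ is Zador's constant, which is not evaluated here.

## 6 Conclusion

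Among regular losses, only those of Bregman or clipped scalar type always permit reduction to the Bayes quotient before compression. For locally quadratic problems, a growing bottleneck removes the relative cost exactly when the quotient determines the Hessian shape. This always holds for scalar actions. For smooth losses in higher dimension, it holds for all distributions only in the Bregman case.

## Appendix A. Full proofs

### A.1 Continuity and ranking reversals

The loss is regular throughout A.1–A.3. Elements of $K$ are treated as functions by choosing their additive constants.

**Lemma A.1 (Continuity).** *Let $u_1,\dots,u_m\in K$ and $t^n\to t$ in $[0,\infty)^m\setminus\{0\}$. Put $u^n=\sum_i t_i^nu_i$ and $u=\sum_i t_iu_i$. If $u^n(a_n)-\min u^n\to0$, then $a_n\to T(u)$.*

*Proof.* Take each $u_i\ge0$. Then
$$u(a_n)\le(1+o(1))\,u^n(a_n)\le(1+o(1))\big(u^n(T(u))+o(1)\big)\longrightarrow\min u.$$
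So $(a_n)$ is a minimizing sequence for $u$. ∎

Thus $T$ is continuous on finitely generated subcones. In particular, $\mathsf A$ is path-connected and has no isolated points.

Consider the condition that there are no strict reversals:
$$T(f)=T(g)\ \Longrightarrow\ (f(a)-f(b))(g(a)-g(b))\ge0\quad\text{for all }a,b\in\mathsf A.\tag{O}$$

**Lemma A.2 (Reversals are costly).** *Statement 1 of Theorem 3.1 implies (O).*

*Proof.* Suppose (O) fails. By continuity there are laws $\mu,\mu'$ with the same Bayes action, disjoint nonempty open sets $U,U'$, and $\delta>0$ such that
$$r_\mu(a)+\delta\le r_\mu(b),\qquad r_{\mu'}(b)+\delta\le r_{\mu'}(a)\qquad(a\in U,\ b\in U').$$
Choose disjoint nonempty open sets $U_1,\dots,U_{k-1}\subseteq U$, put $U_k=U'$, and choose $\mu_j$ with $T(\mu_j)\in U_j$. By regularity, there is $\eta>0$ with $r_{\mu_j}\ge\eta$ outside $U_j$ for every $j$.

Take inputs with laws $\mu_1,\dots,\mu_k$, each of probability $(1-2\varepsilon)/k$, and inputs with laws $\mu,\mu'$, each of probability $\varepsilon$. The codebook $\{T(\mu_j)\}$ gives $\mathcal E_k(Q)=O(\varepsilon)$. A codebook missing some $U_j$ costs at least $(1-2\varepsilon)\eta/k$. For small $\varepsilon$, every nearly optimal head on $Q$ therefore has exactly one value in each $U_j$.

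Such a head gives the last two inputs the same action. Reassigning one of them within the same codebook saves at least $\varepsilon\delta$. Hence $\mathcal E_k(X)\le\mathcal E_k(Q)-\varepsilon\delta$. ∎

### A.2 From rankings to linear relations

For $f,h\in K$ with $T(f)=a\ne b=T(h)$, define
$$\mathsf A_{f,h}=\{T((1-t)f+th):0\le t\le1\}.$$

**Lemma A.3 (Rigidity on an arc).** *The set $\mathsf A_{f,h}$ is an arc, parametrized by $h$, on which $f$ is a strictly convex function of $h$. If (O) holds and $T(g)=a$, then $\mathsf A_{g,h}=\mathsf A_{f,h}$, and $g=\alpha f+\beta h+\mathrm{const}$ on this arc for some $\alpha,\beta$.*

*Proof.* Each $e\in\mathsf A_{f,h}$ is the unique minimizer of $f$ on $\{h=h(e)\}$, and $h(b)\le h(e)\le h(a)$. The set is compact and connected by Lemma A.1. So $-h$ maps it homeomorphically onto $I=[-h(a),-h(b)]$. Let $c$ be the inverse map, and put $F=f\circ c$.

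For interior $z$, we have $c(z)=T(f+\sigma h)$ for some $\sigma>0$, so $F(x)-\sigma x$ is uniquely minimized at $z$. Hence $F$ is strictly convex. It is increasing, since its minimum is at the left endpoint. Conversely, every $\sigma\in\partial F(z)$ is positive and satisfies $T(f+\sigma h)=c(z)$, because that minimizer lies on the arc.

Now assume (O). The unique minimizers of $f$ and $g$ on each set $\{h=-x\}$, $x\in I$, must agree, so the two arcs coincide. Put $G=g\circ c$, and write $F[x,y]$ for a chord slope. Applying (O) to $f+\sigma h$ and $g+\tau h$ gives, for interior $z$ and all $x<y$,
$$(F[x,y]-\sigma)(G[x,y]-\tau)\ge0\qquad(\sigma\in\partial F(z),\ \tau\in\partial G(z)).\tag{3}$$

Every $\sigma\in\partial F(z)$ equals $F[x,y]$ for some $x<z<y$ arbitrarily near $z$, by the intermediate value theorem. If $\partial F(z)$ contained two slopes, a chord of intermediate slope would contradict (3) with $g=f$. So $F$, and likewise $G$, is $C^1$ in the interior of $I$. Moreover,
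$$F[x,y]=F'(z)\ \Longrightarrow\ G[x,y]=G'(z).\tag{4}$$
Indeed, if $G[x,y]=G'(z')$ with $z'\ne z$, then (3) fails at any point strictly between $z$ and $z'$.

Let $J$ be a compact interval in the interior of $I$. Choose $\alpha,\beta$ so that $D=G'-\alpha F'+\beta$ vanishes at both ends of $J$. Suppose $\max_JD>0$, and let $z$ be the leftmost maximizer. Choose $x<z<y$ in $J$ with $F[x,y]=F'(z)$. By (4), the average of $D$ over $[x,y]$ is $D(z)$. This is impossible, since $D<D(z)$ on $[x,z)$. The same argument applies to $-D$, so $D=0$ on $J$.

Since $F'$ is strictly increasing, $\alpha$ and $\beta$ do not depend on $J$. Integration gives $G(x)=\alpha F(x)-\beta x+\mathrm{const}$ on $I$. ∎

**Lemma A.4 (Global rigidity).** *Under (O), the relation in Lemma A.3 holds on all of $\mathsf A$.*

*Proof.* Let $w=g-\alpha f-\beta h-\mathrm{const}$, which vanishes on $\mathsf A_{f,h}$. Fix an interior point $e=c(z)$ of the arc, and put
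$$u=f+g+(F'(z)+G'(z))h,$$
so that $T(u)=e$. For small $\varepsilon>0$, the functions $u_\pm=u\pm\varepsilon w$ are positive combinations of $f,g,h$. Their minimizers lie on $\mathsf A_{f,h}$, by Lemma A.3 applied to positive combinations of $f$ and $g$. They agree with $u$ there, so $T(u_\pm)=e$.

Let $m$ be the maximum of $u$ on the arc; then $m>u(e)$. If $u(b')<m$, there is a point $e'$ on the arc with $u(e')=u(b')$. Then
$$u_\pm(b')-u_\pm(e')=\pm\varepsilon w(b'),$$
and (O) forces $w(b')=0$. So $w$ vanishes on a neighborhood of $e$.

Now take any $b'\ne e$, and $h'\in K$ with $T(h')=b'$. Lemma A.3, applied to $u,u_+,h'$, shows that $w=\alpha'u+\beta'h'+\kappa$ on $\mathsf A_{u,h'}$. On an initial subarc, $w$ vanishes and $u$ is a strictly convex function of $h'$. Hence $\alpha'=\beta'=\kappa=0$, and $w(b')=0$. ∎

### A.3 Proof of Theorem 3.1

*(1) implies (4).* Condition (O) holds by Lemma A.2. Suppose the loss is not of Bregman type, so that some fiber $K_a$ contains linearly independent $f,g$. For $h\in K\setminus K_a$, Lemma A.4 gives $g=\alpha f+\beta h$ in $V$, necessarily with $\beta\ne0$. Thus $h\in\operatorname{span}(f,g)$. For $h'\in K_a$, Lemma A.1 gives $h+\varepsilon h'\notin K_a$ for small $\varepsilon$, so $h'$ also lies in this span. The rank is therefore two.

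Suppose a fiber $K_a$ has more than one ray and has other fibers on both sides. By Lemma A.1 it contains its two boundary rays. Let $f,g$ generate them, with $f(a)=g(a)=0$. For small $\delta\in(0,1)$ we have $f-\delta g\in K\setminus K_a$. Its minimizer $b_\delta$ satisfies $0<f(b_\delta)<\delta g(b_\delta)$, varies continuously, and tends to $a$ as $\delta\to0$. So for every small $s>0$, some action has $g=s$ and $f<s$. By symmetry, another has $f=s$ and $g<s$. This contradicts (O).

*(4) implies (3).* Only an end fiber in rank two needs an argument. Order the fibers so that it comes first, and let $f$ belong to it. Take $h\in K_b$ and $h'\in K_{b'}$ from later fibers, with $K_b$ before $K_{b'}$. Then $h=sf+th'$ with $s,t>0$. Since $h(b)<h(b')$ and $h'(b)>h'(b')$, it follows that $f(b)<f(b')$. Every such $f$ therefore ranks the actions in the order of their fibers.

*(3) implies (2).* Given a codebook $c_1,\dots,c_k$, let $j(x)$ be the least index minimizing $r_x(c_j)$. This map is Borel and constant on level sets of $Q$. The images under $Q$ of the sets $\{j=i\}$ are disjoint analytic sets. By Lusin's separation theorem, $j$ is a Borel function of $Q$. So the two representations achieve the same regret for every codebook.

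Finally, (2) trivially implies (1). ∎

### A.4 The high-resolution formula

Let $m(dq,dM)=dq\,\nu_q(dM)$ be a finite measure with compact support in the product of $\mathbb R^d$ and the positive definite matrices. The measures $\nu_q$ need not have mass one. Put
$$D_k(m)=\inf_{C\subset\mathbb R^d,\ |C|\le k}\int\min_{c\in C}|q-c|_M^2\,dm .$$

**Lemma A.5 (Random metrics).** $\displaystyle\lim_k\big(k^{2/d}D_k(m)\big)^\theta=\int\gamma(\nu_q)^\theta\,dq$.

*Proof.* The integrand is measurable because $\gamma$ is an infimum of weakly continuous functions. Let $\overline J(m)$ and $\underline J(m)$ be the upper and lower limits on the left. Both are monotone in $m$. By Hölder's inequality,
$$\inf\Big\{\sum_ia_it_i^{-2/d}:t_i>0,\ \sum_it_i=1\Big\}=\Big(\sum_ia_i^\theta\Big)^{1/\theta}.\tag{5}$$
Splitting the codebook therefore gives $J(m+m')\le J(m)+\overline J(m')$, for $J=\overline J$ and for $J=\underline J$. For measures supported in a fixed compact set, a grid gives $\overline J(m)\le\mathrm{const}\,\|m\|^\theta$, where $\|\cdot\|$ is total variation. Hence
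$$|J(m)-J(m')|\le\mathrm{const}\,\|m-m'\|^\theta.\tag{6}$$

Suppose first that $\nu_q=\nu$ on the unit cube and vanishes elsewhere. Tiling gives $D_{nj^d}\le j^{-2}D_n$. With monotonicity in $k$, this shows $k^{2/d}D_k\to\gamma(\nu)$. Scaling handles any other cube. By (6),
$$|\gamma(\nu)^\theta-\gamma(\nu')^\theta|\le\mathrm{const}\,\|\nu-\nu'\|^\theta.$$
By Jensen's inequality, the right side of the lemma is then also continuous in total variation.

Next suppose $\nu_q=\nu_i$ on finitely many disjoint closed cubes $B_i$, and vanishes elsewhere. Subadditivity gives the upper bound. For the lower bound, add to any codebook a fixed net of $N$ points, so fine that no codepoint can be $M$-nearest to points of two different cubes. If $k_i$ codepoints serve $B_i$, then $\sum_ik_i\le k+N$. By the definition of $\gamma$, the distortion is at least $\sum_i|B_i|^{1/\theta}\gamma(\nu_i)k_i^{-2/d}$. Now apply (5).

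In general, round $M$ to a finite set so that all quadratic forms change by a factor within $1\pm\varepsilon$. The same then holds for $D_k$ and $\gamma$. After rounding, $q\mapsto\nu_q$ is an integrable function with values in a finite-dimensional orthant. It is an $L^1$ limit of step functions of the preceding kind. Continuity in total variation, followed by $\varepsilon\to0$, completes the proof. ∎

Write $c_d=\gamma(\delta_I)$. Applying Lemma A.5 to a linear image of the unit cube shows that
$$\text{pushing $\nu$ forward by $M\mapsto B^\top MB$ multiplies $\gamma(\nu)$ by $|\det B|^{2/d}$.}\tag{7}$$
In particular, $\gamma(\delta_M)=c_d(\det M)^{1/d}$. Also,
$$c_d\int(\det M)^{1/d}d\nu\ \le\ \gamma(\nu)\ \le\ \Gamma(2+2/d)\,c_d\int(\det M)^{1/d}d\nu.\tag{8}$$

The left inequality follows by allowing a separate codebook for each $M$. For the right one, use Zador's random codebook of $n$ independent uniform points. Let $v_d$ be the volume of the unit ball. For $u$ inside the cube,
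$$\Pr\big(n^{2/d}\min_c|u-c|_M^2>t\big)\longrightarrow\exp\big(-v_dt^{d/2}/\sqrt{\det M}\big),$$
and these probabilities are uniformly bounded by $\exp(-\kappa t^{d/2})$ for some $\kappa>0$. Integration gives
$$\gamma(\nu)\le\Gamma(1+2/d)\,v_d^{-2/d}\int(\det M)^{1/d}d\nu.$$
Since $n$ balls of radius $s$ cover volume at most $nv_ds^d$, we have $c_d\ge\frac d{d+2}v_d^{-2/d}$. This proves (8).

### A.5 Strict gain and the proof of Theorem 3.4

**Proposition A.6 (Strict gain).** *Let $\nu$ be a compactly supported probability measure on positive definite matrices, with mean $\bar M$. Then $\gamma(\nu)\le\gamma(\delta_{\bar M})$, with equality if and only if $\nu$ is supported on one ray.*

*Proof.* On a ray, equality is immediate from the definition. Otherwise use (7) to assume $\bar M=I$, so that the support contains a nonscalar matrix. For a discrete set $C$, define the gain
$$g_C(u)=\min_{c\in C}|u-c|^2-\int\min_{c\in C}|u-c|_M^2\,\nu(dM)\ \ge0.$$
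Let $W_n$ be a cube of volume $n\ge2$, and let $C_n$ minimize the energy $\int_{W_n}\operatorname{dist}(u,C)^2du$ among $n$-point sets. Such a set exists, and each of its points $c$ is the centroid of its Voronoi cell $V_c\subseteq W_n$ (Graf and Luschgy, 2000, Section 4). Its energy is $(c_d+o(1))n$. It suffices to show that
$$\liminf_n\frac1n\int_{W_n}g_{C_n}>0.\tag{9}$$

*Step 1: uniform separation and covering.* Let $\rho$ be the largest distance from a point of $W_n$ to $C_n$, attained at $u_0$. Volume gives $\rho\ge v_d^{-1/d}$.

Deleting $c$ and assigning its cell to another codepoint $c'$ costs $|V_c||c-c'|^2$. Inserting $u_0$ then saves at least $\kappa_d\rho^{d+2}$ on $W_n\cap B(u_0,\rho/4)$, with $\kappa_d>0$ depending only on $d$. By optimality and $|V_c|\le v_d\rho^d$,
$$|c-c'|^2\ge(\kappa_d/v_d)\rho^2.$$
Packing $n$ such points in $W_n$ bounds $\rho$ above. So there are $s_0,\rho_0>0$, independent of $n$, such that $C_n$ is $s_0$-separated and has covering radius at most $\rho_0$.

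*Step 2: a limit with no gain.* Suppose (9) fails. Averaging over disjoint balls gives, along a subsequence, balls $B(u_n,R_n)\subset W_n$ with $R_n\to\infty$ on which the integral of $g_{C_n}$ tends to zero. A further subsequence of $C_n-u_n$ converges locally to an $s_0$-separated set $\Lambda$ with covering radius at most $\rho_0$ in $\mathbb R^d$. The gains converge locally uniformly, so $g_\Lambda\equiv0$.

Moving finitely many points of $\Lambda$ changes its distance function only on a bounded set. The resulting change in energy cannot be negative, since the same moves would then improve $C_n$ for large $n$.

*Step 3: the limit is a product.* Since $g_\Lambda\equiv0$, every Euclidean nearest point is $M$-nearest for every $M$ in the support of $\nu$. Fix a nonscalar such $M$ and an eigenspace $E$ of it. Both $E$ and $E^\perp$ are nonzero.

If the Euclidean cells of $c$ and $c'$ share a facet, that facet lies in both their Euclidean bisector and their $M$-bisector. Hence $M(c-c')$ is parallel to $c-c'$, and $c-c'\in E\cup E^\perp$.

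The $E$-component of the nearest-point map therefore jumps only across facets whose normal lies in $E$. Its distributional derivatives along $E^\perp$ vanish. The same holds with $E$ and $E^\perp$ exchanged. So the nearest-point map has the form $(y,z)\mapsto(c_1(y),c_2(z))$ almost everywhere on $E\times E^\perp$. Taking essential ranges gives $\Lambda=\Lambda_1\times\Lambda_2$.

*Step 4: a product can be improved.* Let $f(y)=\operatorname{dist}(y,\Lambda_1)^2$. Let $h_1(z)\le h_2(z)$ be the two smallest squared distances from $z$ to points of $\Lambda_2$. These three functions are bounded and Lipschitz.

Fix $v\in E$ with $|v|=s_0/2$. Independently for each $z'\in\Lambda_2$, translate the layer $\Lambda_1\times\{z'\}$ by $v$ with probability $1/2$. Call the result $\Lambda'$. Using only the two layers nearest to $z$,
$$\mathbb E\operatorname{dist}((y,z),\Lambda')^2\le\frac{f(y)+f(y-v)}2+h_1(z)-\frac14\chi(y,z),$$
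where
$$\chi(y,z)=\big(|f(y)-f(y-v)|-h_2(z)+h_1(z)\big)_+ .$$
The last term comes from the event, of probability $1/4$, that the nearest layer has the worse position for $y$ and the second layer has the better one.

The function $\chi$ is Lipschitz. It equals $|v|^2$ whenever $y\in\Lambda_1$ and $z$ lies on a Voronoi boundary of $\Lambda_2$, and every ball of radius $2\rho_0$ contains such a point. For a large cube $W$ of side $R$, it follows that $\int_W\chi\ge\kappa R^d$ with $\kappa>0$ independent of $R$. Also $\int_W(f(y-v)-f(y))=O(R^{d-1})$. So some realization of $\Lambda'$ lowers the energy in $W$ by at least $\kappa R^d/4-O(R^{d-1})$.

Apply its translations only to the finitely many points of $\Lambda\cap W$. All distance functions involved are bounded by $\rho_0+|v|$. Outside a boundary layer of bounded width, the new distance function agrees with that of $\Lambda'$ inside $W$ and with that of $\Lambda$ outside $W$. The total change in energy is thus at most $-\kappa R^d/4+O(R^{d-1})$. This is negative for large $R$, contradicting Step 2. ∎

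*Proof of Theorem 3.4.* Let $m_H$ be the law of $(Q,\mathbb E[\Sigma\mid H])$. Since $Q$ is $\sigma(H)$-measurable, the conditional regrets in (1) inherit the estimates of Definition 4, with matrix $\mathbb E[\Sigma\mid H]$.

Given $\varepsilon>0$, choose $\delta$ so that the closed $\delta$-ball around $Q$ always lies in $\mathsf A$ and the quadratic approximation there holds within a factor $1\pm\varepsilon$. Outside this ball, both the true and the quadratic distortion are bounded below by a positive constant. After adding a sufficiently fine fixed net of $N$ points to a codebook, both minima are attained inside the ball. Hence
$$\mathcal E_{k+N}(H)\le(1+\varepsilon)D_k(m_H),\qquad(1-\varepsilon)D_{k+N}(m_H)\le\mathcal E_k(H).$$
Lemma A.5 gives the limit in (2), and (8) shows that it is positive and finite.

The measure $\nu_q^Q$ is the point mass at the mean of $\nu_q^X$. Assertion 1 therefore follows from Proposition A.6, and assertion 2 from (7) and (8). For $H=(Q,\Sigma/\operatorname{tr}\Sigma)$, the scalar $\operatorname{tr}\Sigma$ factors out of the minimum over codepoints. Thus $D_k(m_H)=D_k(m_X)$, which gives assertion 3. ∎

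### A.6 Proof of Theorem 3.5

*Critical points are minimizers.* Suppose $u\in K$ and $\nabla u(a)=0$. Take $h\in K_a$ and put $h_t=(1-t)h+tu$. By Lemma A.1, the set of $t\in[0,1]$ with $T(h_t)=a$ is closed. It is also open: near such a parameter, $h_t$ is strictly convex on a fixed ball about its critical point $a$, and $T(h_t)$ lies in that ball. Hence $T(u)=a$.

*A local basis.* Fix $a_0$. Choose $u_0,\dots,u_d\in K$ whose gradients at $a_0$ are $-\sum_ie_i,e_1,\dots,e_d$. On a small ball $U$ about $a_0$, the gradients of $u_1,\dots,u_d$ form a basis, and there are positive $C^2$ functions $t_i$, with $t_0=1$, such that $\sum_it_i(a)\nabla u_i(a)=0$. The risk $u^a=\sum_it_i(a)u_i$ is minimized at $a$, so $S(a)=\nabla^2u^a(a)$ is positive definite.

A combination of the $u_i$ that is critical at $a$ is a multiple of $u^a$. If its Hessian also vanishes at $a$, all its coefficients vanish. In particular, the $u_i$ are linearly independent in $V$.

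If the rank is $d+1$, the $u_i$ form a basis, so $K_{a_0}$ is the ray through $u^{a_0}$. Thus (2) implies (3). Theorem 3.1 shows that (3) implies (4), and (4) clearly implies (1). It remains to derive (2) from (1).

*Hessians within a fiber are proportional.* Suppose $f,g\in K_{a_0}$ have nonproportional Hessians at $a_0$. Write $\nabla f(a)=\sum_{i\ge1}\alpha_i(a)\nabla u_i(a)$, so that $\alpha_i(a_0)=0$. Put
$$f^a=f+\varepsilon u^a-\sum_{i\ge1}\alpha_i(a)u_i,$$
and define $g^a$ in the same way. Choose $\varepsilon$ small, and then a small closed ball about $a_0$. For $a$ in this ball, $f^a$ and $g^a$ lie in $K_a$ and have nonproportional Hessians at $a$.

Up to positive scale, these are the risks of mixtures of finitely many fixed laws, with weights continuous in $a$. Let $X$ consist of a uniform point $a$ of the ball and a fair bit choosing between the two mixtures. Compactness and Lemma A.1 show that the problem is locally quadratic. Theorem 3.4 gives $\Pi>1$, contradicting (1).

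*The rank is $d+1$.* Now take any $f\in K$, and define $\alpha_i(a)$ as above for $a\in U$. For large $N$, the function $f-\sum_{i\ge1}\alpha_i(a)u_i+Nu^a$ lies in $K_a$. By the preceding step,
$$\nabla^2f(a)-\sum_{i\ge1}\alpha_i(a)\nabla^2u_i(a)=\lambda(a)S(a).$$
Taking traces shows that $\lambda$ is $C^1$. With $\alpha_0=0$ and $\beta_i=\alpha_i+\lambda t_i$, it follows that
$$\nabla f=\sum_{i=0}^d\beta_i\nabla u_i,\qquad\nabla^2f=\sum_{i=0}^d\beta_i\nabla^2u_i\qquad\text{on }U.$$
Differentiating the first identity and using the second gives $\sum_i(\partial_j\beta_i)\nabla u_i=0$. So $\partial_j\beta_i=b_jt_i$ for some functions $b_j$. Differentiating the second identity gives
$$\partial_{jkl}f-\sum_i\beta_i\,\partial_{jkl}u_i=b_jS_{kl}.$$
The left side is symmetric in $j$ and $k$, so $b_jS_{kl}=b_kS_{jl}$ for all $l$. Since $d\ge2$ and the rows of $S$ are linearly independent, $b=0$. The $\beta_i$ are therefore constant. So every element of $V$ agrees on $U$, up to a constant, with a combination of the $u_i$.

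This holds around every point of $\mathsf A$. By the local basis step, an element of $V$ whose gradient and Hessian vanish at a point is constant near that point. The set of such points is thus open and closed. Since $\mathsf A$ is connected, $f-\sum_i\beta_iu_i$ is constant on all of $\mathsf A$. Hence $u_0,\dots,u_d$ span $V$. ∎
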